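# A short self-contained proof of the strong approximations for the empirical, bootstrap and Bayesian bootstrap ROC curves

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu and Ghosal (2008) approximated the empirical receiver operating characteristic (ROC) curve, and its bootstrap and Bayesian bootstrap versions, almost surely by Kiefer processes. Their setting has two independent samples of comparable sizes, a Csörgő–Révész condition on one distribution, and growth bounds on the density of the other. We prove their theorem in the same setting, with the same rate and on a larger subinterval of (0,1), by one argument for all three curves. Each curve is a fixed function composed with maps close to the identity, and the displacements of such maps add under composition and change sign under inversion. The Gaussian coupling that is needed is built directly from Brownian exit times, so no strong approximation theorem is quoted. The same lemmas give their approximations for the two resampled quantile processes.

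**Key words:** Bayesian bootstrap; Bootstrap; Kiefer process; Quantile process; ROC curve; Skorokhod embedding; Strong approximation.

## 1 Introduction

Suppose a diagnostic marker has distribution function $F$ among healthy subjects and $G$ among diseased subjects. Its ROC curve $R(t)=1-G(F^{-1}(1-t))$ gives the detection rate attained at false alarm rate $t$. The curve is estimated by inserting the empirical distribution functions, and the error of this estimate is assessed by the bootstrap or the Bayesian bootstrap (BB). To justify the assessment, one compares the Gaussian approximation of the estimate with that of its resampled version. The relevant earlier results include the following.

- Komlós, Major and Tusnády (1975) coupled the empirical process with a Kiefer process. Csörgő and Révész (1978) did so for the quantile process.
- Lo (1987) treated resampled distribution functions. Csörgő, Horváth and Kokoszka (2000) obtained the Komlós–Major–Tusnády rate for the bootstrapped empirical process.
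- Aly, Csörgő and Horváth (1987) studied the P-P plot, which is the ROC curve with both axes reversed. Hsieh and Turnbull (1996) approximated the empirical ROC curve on fixed subintervals of $(0,1)$. Beare and Kaji (2026) obtained weak convergence and bootstrap validity in $L^1[0,1]$ for absolutely continuous curves, without rates.
- Gu and Ghosal (2008, Theorem 4.1) obtained almost sure approximations for the empirical, bootstrap and BB curves on intervals that may increase to $(0,1)$.

In this paper we give a simpler proof of the last result, under Conditions A and B below and for sample sizes of the same order. The original proof first approximates the two resampled quantile processes, then decomposes each of the three curves separately, and draws on fourteen auxiliary theorems. Ours has three steps:

1. a direct coupling of one uniform sample with a Kiefer process (Lemma 3.1);
2. a deterministic rule for composing and inverting maps near the identity (Lemma 3.2);
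3. one Taylor expansion, common to the three curves (Section 4).

Apart from the strong Markov property, Parseval's identity and the Borel–Cantelli lemma, we use only the three textbook facts in the Appendix.

Several of the ideas are borrowed. Writing a bootstrap distribution function as a composition is standard; see Shorack and Wellner (1986, Section 23.1) and Csörgő and Mason (1989), and Lo (1987) for the BB. Gu and Ghosal use it too. The inversion rule is the argument of Bahadur (1966) and Vervaat (1972). The reduction of a P-P plot to uniform samples is also standard, and appears for example in Beare and Kaji (2026). Our control of $F^{-1}$ follows Csörgő and Révész (1978). The sources of the coupling are discussed in Remark 3.

## 2 Notation

For a distribution function $H$ put $H^{-1}(t)=\inf\{x:H(x)\ge t\}$, with the infimum taken over $[0,1]$ when $H$ is a distribution function on $[0,1]$. For $0<t<1$,
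$$H^{-1}(t)\le x\iff t\le H(x).\tag{1}$$
Let $a=\sup\{x:F(x)=0\}$ and $b=\inf\{x:F(x)=1\}$.

**Condition A:** $F$ is continuous, and twice differentiable on $(a,b)$ with $f=F'>0$. For some $\gamma>0$, $F(1-F)|f'|/f^2\le\gamma$ on $(a,b)$.

**Condition B:** $G$ is twice differentiable on $(a,b)$. With $g=G'$, both $F(1-F)g/f$ and $F(1-F)|g'|/f^2$ are bounded on $(a,b)$.

These are the conditions of Gu and Ghosal, except that they also impose Condition A on $G$. Define
$$h_n=\Big(\frac{\log\log n}{n}\Big)^{1/2},\qquad \tau_n=n^{-3/4}(\log\log n)^{1/4}(\log n)^{1/2},\qquad w(t)=\min(t,1-t).$$
Thus $\tau_n=o(h_n)$, $(n\tau_n)^2=nh_n\log n$ and $t(1-t)\ge w(t)/2$. Every $O(\cdot)$ is uniform in the real arguments over the stated range. Its constant may depend on the sample point.

A Kiefer process is a continuous centered Gaussian process $K(t,s)$, $0\le t\le1$, $s\ge0$, with covariance $(t\wedge t'-tt')(s\wedge s')$. If $K$ is a Kiefer process, so are $-K$ and $K(1-t,s)$. As usual in strong approximation, the theorems assert that the samples and the Kiefer processes can be defined on a common probability space.

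Let $(U_i),(V_i),(\tilde U_i),(\tilde V_i)$ be four independent sequences of i.i.d. uniform variables on $(0,1)$. Write $\mathbb U_n$ and $\mathbb V_n$ for the empirical distribution functions of the first two. The data are $X_i=F^{-1}(U_i)$ and $Y_i=G^{-1}(\tilde U_i)$, with empirical distribution functions $\mathbb F_n$ and $\mathbb G_n$. The resampling schemes are those of Gu and Ghosal:

- The bootstrap version $\mathbb F_n^*$ is the empirical distribution function of $\mathbb F_n^{-1}(V_1),\dots,\mathbb F_n^{-1}(V_n)$.
- The BB version $\mathbb F_n^{\#}$ gives mass $V_{j:n-1}-V_{j-1:n-1}$ to the order statistic $X_{j:n}$, where $V_{0:n-1}=0$ and $V_{n:n-1}=1$.

Put $\mathbb D_n(t)=V_{\lfloor nt\rfloor:n-1}$, and define three distribution functions on $[0,1]$:
$$\Phi_n=\mathbb U_n,\qquad \Phi_n^*=\mathbb V_n\circ\mathbb U_n,\qquad \Phi_n^{\#}=\mathbb D_n\circ\mathbb U_n .$$
By (1), and because the BB weights telescope,
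$$\mathbb F_n=\Phi_n\circ F,\qquad \mathbb F_n^{-1}=F^{-1}\circ\Phi_n^{-1}\ \text{ on }(0,1),\tag{2}$$
and the same identities hold with the superscript $*$ or $\#$. The objects $\mathbb G_n^*,\mathbb G_n^{\#},\tilde\Phi_n,\tilde\Phi_n^*,\tilde\Phi_n^{\#}$ are defined likewise from $(\tilde U_i)$ and $(\tilde V_i)$, so that $\mathbb G_n=\tilde\Phi_n\circ G$, and so on.

The resampled quantile processes are $\mathbb Q_n^*=\sqrt n(\mathbb F_n^{*-1}-\mathbb F_n^{-1})$ and $\mathbb Q_n^{\#}=\sqrt n(\mathbb F_n^{\#-1}-\mathbb F_n^{-1})$.

## 3 Strong approximations for the resampled quantile processes

**Theorem 3.1 (Bootstrap and BB quantile processes)** Let $F$ satisfy Condition A. There is a Kiefer process $K$, independent of the data, such that almost surely, uniformly for $h_n\le y\le1-h_n$,
$$f(F^{-1}(y))\,\mathbb Q_n^*(y)=-n^{-1/2}K(y,n)+O(n^{1/2}\tau_n),\tag{3}$$
$$f(F^{-1}(y))\,\mathbb Q_n^{\#}(y)=n^{-1/2}K(y,n)+O(n^{1/2}\tau_n).\tag{4}$$

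This contains Theorems 3.1 and 3.2 of Gu and Ghosal, which have the same rate on slightly shorter intervals.

Call a sequence $(k_n)$ of real functions on $[0,1]$ *regular* if $k_n(0)=k_n(1)=0$ and
$$k_n(t)=O(h_n),\qquad k_n(s)-k_n(t)=O\big(\tau_n(1+|s-t|/h_n)\big).\tag{5}$$
Sums and negatives of regular sequences are regular. For maps $\phi_n:[0,1]\to[0,1]$, write $\phi_n\sim k_n$ if $(k_n)$ is regular and
$$\phi_n(t)=t+k_n(t)+O(\tau_n),\qquad 0\le t\le1.$$
The following three lemmas are proved in Section 5.

**Lemma 3.1** One can construct i.i.d. uniform variables $U_1,U_2,\dots$ and a Kiefer process $K$ such that $\mathbb U_n\sim K(\cdot,n)/n$ almost surely.

**Lemma 3.2** Let $\phi_n,\psi_n$ map $[0,1]$ into itself, and let $\phi_n\sim k_n$.

(a) If $\psi_n\sim\tilde k_n$, then $\phi_n\circ\psi_n\sim k_n+\tilde k_n$.

(b) If $\phi_n(\psi_n(t))=t+O(\tau_n)$, then $\psi_n\sim-k_n$. In particular, $\phi_n^{-1}\sim-k_n$ when each $\phi_n$ is a distribution function with $\phi_n(0)=0$.

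(c) For $h_n\le t\le1-h_n$, the displacement $d=\phi_n(t)-t$ satisfies $d^2=O(\tau_nw(t))$. For all large $n$, $|d|\le w(t)/2$ throughout this range.

From now on we work on the product of four copies of the space in Lemma 3.1, one for each uniform sequence. Denote the four independent Kiefer processes by $K_U,K_V,K_{\tilde U},K_{\tilde V}$. Put $u_n=K_U(\cdot,n)/n$ and $v_n=K_V(\cdot,n)/n$, and define $\tilde u_n,\tilde v_n$ likewise.

**Lemma 3.3** Almost surely,
$$\Phi_n\sim u_n,\qquad \Phi_n^*\sim u_n+v_n,\qquad \Phi_n^{\#}\sim u_n-v_n .\tag{6}$$
The inverse maps satisfy these relations with the right sides negated. The same statements hold with tildes.

Once a sample point in this almost sure event is fixed, the proofs of both theorems are deterministic.

**Proof of Theorem 3.1:** Let $Q=F^{-1}$, so that $Q'=1/(f\circ Q)$. Condition A gives $|(\log Q')'|\le2\gamma/w$. If $|s-y|\le w(y)/2$, then $w\ge w(y)/2$ between $y$ and $s$. Hence
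$$Q'(s)\le e^{2\gamma}Q'(y),\qquad |Q''(s)|\le4\gamma e^{2\gamma}Q'(y)/w(y).$$
Let $\psi_n\sim k_n$ and $d=\psi_n(y)-y$. Taylor's formula and Lemma 3.2(c) give
$$\frac{Q(\psi_n(y))-Q(y)}{Q'(y)}=d+O\Big(\frac{d^2}{w(y)}\Big)=k_n(y)+O(\tau_n).$$
Apply this to $\Phi_n^{-1}$, $\Phi_n^{*-1}$ and $\Phi_n^{\#-1}$, for which $k_n$ is $-u_n$, $-u_n-v_n$ and $-u_n+v_n$. Subtract the first expansion from each of the others. By (2), this gives (3) and (4) with $K=K_V$. $\square$

## 4 Limit theorem for the empirical, bootstrap and BB ROC curves

For sample sizes $m$ and $n$ let
$$\mathbb R_{m,n}(t)=1-\mathbb G_n(\mathbb F_m^{-1}(1-t)).$$
Define $\mathbb R_{m,n}^*$ and $\mathbb R_{m,n}^{\#}$ by placing the corresponding superscript on both $\mathbb F_m$ and $\mathbb G_n$.

**Theorem 4.1 (Strong approximation of the three ROC curves)** Assume Conditions A and B, and let $m,n\to\infty$ with $m/(m+n)\to\lambda\in(0,1)$. There are independent Kiefer processes $K_1,\dots,K_4$, with $(K_3,K_4)$ independent of the data, such that almost surely, uniformly for $h_m\le t\le1-h_m$,
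$$\mathbb R_{m,n}(t)=R(t)+R'(t)\frac{K_1(t,m)}m+\frac{K_2(R(t),n)}n+O\Big(\frac{\tau_m}{w(t)}\Big),\tag{7}$$
$$\mathbb R^*_{m,n}(t)=\mathbb R_{m,n}(t)+R'(t)\frac{K_3(t,m)}m+\frac{K_4(R(t),n)}n+O\Big(\frac{\tau_m}{w(t)}\Big),\tag{8}$$
$$\mathbb R^{\#}_{m,n}(t)=\mathbb R_{m,n}(t)-R'(t)\frac{K_3(t,m)}m-\frac{K_4(R(t),n)}n+O\Big(\frac{\tau_m}{w(t)}\Big).\tag{9}$$
In particular, if $\alpha_m>0$ and $\alpha_m^{-1}=O(m^{1/4-\epsilon})$ for some $\epsilon\in(0,1/4)$, then all three expansions hold on $(\alpha_m,1-\alpha_m)$ with remainder $O(\alpha_m^{-1}\tau_m)$.

**Proof of Theorem 4.1:** Put $P=G\circ F^{-1}$ and $y=1-t$. Then $R(t)=1-P(y)$, $R'(t)=P'(y)$ and $w(t)=w(y)$. Conditions A and B give
$$P'=\frac gf\circ F^{-1}=O(w^{-1}),\qquad P''=\Big(\frac{g'}{f^2}-\frac gf\cdot\frac{f'}{f^2}\Big)\circ F^{-1}=O(w^{-2}).$$

Let $\psi_m\sim k_m$ and $\phi_n\sim\tilde k_n$, and put $d=\psi_m(y)-y$. By Taylor's formula and Lemma 3.2(c),
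$$P(\psi_m(y))-P(y)=P'(y)d+O\Big(\frac{d^2}{w(y)^2}\Big)=P'(y)k_m(y)+O\Big(\frac{\tau_m}{w(y)}\Big).$$
This difference is $O(h_m/w(y))$. Since $h_n\asymp h_m$ and $\tau_n\asymp\tau_m$, it follows from (5) that
$$\tilde k_n(P(\psi_m(y)))=\tilde k_n(P(y))+O(\tau_m/w(y)).$$
Evaluating $\phi_n$ at $P(\psi_m(y))$ therefore gives
$$(\phi_n\circ P\circ\psi_m)(y)=P(y)+P'(y)k_m(y)+\tilde k_n(P(y))+O\Big(\frac{\tau_m}{w(y)}\Big).\tag{10}$$

By (2), $1-\mathbb R_{m,n}(t)=(\tilde\Phi_n\circ P\circ\Phi_m^{-1})(y)$, and likewise with either superscript. By Lemma 3.3, (10) applies to each of these three compositions, with the entries of Table 1.

*Table 1: Displacements in (10)*

| Curve | $k_m$ | $\tilde k_n$ |
|---|---|---|
| Empirical | $-u_m$ | $\tilde u_n$ |
| Bootstrap | $-u_m-v_m$ | $\tilde u_n+\tilde v_n$ |
| BB | $-u_m+v_m$ | $\tilde u_n-\tilde v_n$ |

The first row gives (7), with $K_1(t,s)=K_U(1-t,s)$ and $K_2(t,s)=-K_{\tilde U}(1-t,s)$. Subtracting it from the other rows gives (8) and (9), with $K_3(t,s)=K_V(1-t,s)$ and $K_4(t,s)=-K_{\tilde V}(1-t,s)$. Finally, $\alpha_m\ge h_m$ for large $m$, and $w>\alpha_m$ on $(\alpha_m,1-\alpha_m)$. $\square$

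**Remark 1:** Since $-K_3$ and $-K_4$ are Kiefer processes, the last assertion contains all of Theorem 4.1 of Gu and Ghosal. Their intervals for the two resampled curves lie inside $(\alpha_m,1-\alpha_m)$. By Fubini's theorem, (8) and (9) also hold conditionally on almost every data sequence, and the conditioning does not change the law of $(K_3,K_4)$.

**Remark 2:** Working on the uniform scale also avoids a difficulty in the original argument. Display (7) of Gu and Ghosal relies on a bound $O(n^{-1}\log n)$ for the largest spacing of the $X_i$. That bound does not follow from Condition A: for a standard exponential sample, $X_{n:n}-X_{n-1:n}$ is standard exponential for every $n$. No spacing estimate is used here.

## 5 Proofs of the lemmas

### 5.1 Proof of Lemma 3.1

We expand both processes in tent functions and couple the coefficients by a Skorokhod embedding.

**1. The Kiefer process.** Let $\mathcal I_j$ be the set of the $2^j$ intervals $(i2^{-j},(i+1)2^{-j}]$ in $(0,1]$. For such an interval $I$, let $\Lambda_I$ be the continuous function that is zero outside $I$, equals $1/2$ at its midpoint, and is linear on each half. Take independent standard Brownian motions $B_I$, one for each dyadic interval, and set
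$$K(t,s)=\sum_{j\ge0}\sum_{I\in\mathcal I_j}B_I(s|I|)\Lambda_I(t).\tag{11}$$
The functions $|I|^{1/2}\Lambda_I'$ are the nonconstant Haar functions. Parseval's identity thus gives $\sum_I|I|\Lambda_I(t)\Lambda_I(t')=t\wedge t'-tt'$. By (13) below, the series (11) almost surely converges uniformly on compact sets. Hence $K$ is a Kiefer process.

**2. The sample.** Cut each $B_I$ into successive *steps*, each ending when the path first reaches distance 1 from where that step began. By the strong Markov property, the pairs (sign, duration) of all the steps are i.i.d. Each sign is fair, and each duration is distributed as the exit time $\theta$ of Theorem B.

Send particles $1,2,\dots$ down the dyadic tree in turn, starting from $(0,1]$. On reaching $I$, a particle uses the first unused step of $B_I$. It moves to the left half of $I$ if that step is positive, and to the right half otherwise. Let $U_i$ be the point to which the intervals of particle $i$ shrink.

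For any finite number of particles followed to a finite depth, the pairs are read one at a time. The choice of the next pair depends only on those already read, and no pair is read twice. Consequently the pairs read, indexed by particle and level, are i.i.d. In particular, the $U_i$ are i.i.d. uniform, and almost surely none is dyadic.

Let $\sigma_I(n)$ be the total duration of the steps of $B_I$ used by the first $n$ particles. Whether a particle visits $I$ depends only on the signs that it read at earlier levels. So $\sigma_I(n)$ is the $n$th partial sum of i.i.d. variables, each distributed as $\theta$ times an independent Bernoulli variable with mean $|I|$.

Among $U_1,\dots,U_n$, the number in the left half of $I$ minus the number in the right half is $B_I(\sigma_I(n))$. Therefore the value of $n(\mathbb U_n(t)-t)$ at the midpoint of $I$ exceeds the average of its values at the endpoints by $B_I(\sigma_I(n))/2$. By induction on $J$,
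$$n(\mathbb U_n(t)-t)=\sum_{j<J}\sum_{I\in\mathcal I_j}B_I(\sigma_I(n))\Lambda_I(t),\qquad t\in2^{-J}\mathbb Z\cap[0,1].\tag{12}$$

**3. Three bounds.** For an integer $r\ge2$ put
$$x_j=j+2\log r,\qquad \beta_j=(2^{r-j}x_j)^{1/2},\qquad J=\lceil3r/4\rceil,\qquad c=1+\mathrm Ee^{\theta}.$$
We claim that almost surely, for all large $r$, the following hold for all $I\in\mathcal I_j$ and $n\le2^r$:
$$\sup_{s\le2^r}|B_I(s|I|)|\le2\beta_j\qquad(j\ge0),\tag{13}$$
$$\big|\sigma_I(n)-n|I|\big|\le c\beta_j\qquad(j<J),\tag{14}$$
$$\sup_{s\ge0,\ |s-n|I||\le c\beta_j}|B_I(s)-B_I(n|I|)|\le2(cr\beta_j)^{1/2}\qquad(j<J).\tag{15}$$

For a given $I$, Theorem A shows that (13) fails with probability at most $2e^{-x_j}$.

For (14), take $\mu=x_j/\beta_j=(x_j2^{j-r})^{1/2}$. When $r$ is large, $\mu\le1$ for all $j<J$. Then $e^{\pm\mu\theta}\le1\pm\mu\theta+\mu^2e^\theta$, and since $\mathrm E\theta=1$,
$$\mathrm E\exp\{\pm\mu(\sigma_I(2^r)-2^r|I|)\}\le\exp\{(c-1)2^{r-j}\mu^2\}=e^{(c-1)x_j}.$$
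By Theorem C, the probability that (14) fails for some $n\le2^r$ is at most $2e^{(c-1)x_j-c\mu\beta_j}=2e^{-x_j}$.

For (15), apply Theorem A forwards and backwards from the deterministic time $n|I|$. Each of the at most $4^r$ pairs $(I,n)$ has failure probability at most $4e^{-2r}$.

The total failure probability is thus at most $4r^{-2}\sum_{j\ge0}(2/e)^j+4(4/e^2)^r$. This is summable in $r$, and the claim follows from the Borel–Cantelli lemma.

**4. Summation over levels.** Given a large $n$, choose $r$ with $2^{r-1}<n\le2^r$. Let $j_0$ be the least integer with $2^{-j_0}\le h_n$. Then $j_0=O(\log n)$, and so
$$\beta_0=O(nh_n),\qquad \beta_{j_0}=O\big((nh_n\log n)^{1/2}\big)=O(n\tau_n).$$
Moreover $\beta_{j+i}\le2^{-i/2}(1+i)^{1/2}\beta_j$, while $2^j\beta_j$ grows by a factor of at least $\sqrt2$ with each level. It follows that
$$\sum_{j\ge0}\beta_j=O(nh_n),\quad \sum_{j\ge j_0}\beta_j=O(n\tau_n),\quad \sum_{j<j_0}2^j\beta_j=O\Big(\frac{n\tau_n}{h_n}\Big),\quad \sum_{j\ge0}(r\beta_j)^{1/2}=O(n\tau_n).\tag{16}$$

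Put $k_n=K(\cdot,n)/n$, which vanishes at 0 and 1. Tents of one level have disjoint interiors. By (13), the level $j$ part of $K(\cdot,n)$ is therefore bounded by $\beta_j$ and has Lipschitz constant at most $2^{j+1}\beta_j$. The first sum in (16) gives $k_n=O(h_n)$. Using the Lipschitz bound for $j<j_0$ and the uniform bound for $j\ge j_0$, the next two sums give the second part of (5). So $(k_n)$ is regular.

At a grid point $t\in2^{-J}\mathbb Z\cap[0,1]$, all tents of level $j\ge J$ vanish. Comparing (11) with (12), and using (14) and (15),
$$|n(\mathbb U_n(t)-t)-K(t,n)|\le\sum_{j<J}(cr\beta_j)^{1/2}=O(n\tau_n).$$
Any other $t$ lies between adjacent grid points $t_-$ and $t_+$, whose distance is at most $n^{-3/4}=O(\tau_n)$. By regularity,
$$\mathbb U_n(t_\pm)=t_\pm+k_n(t_\pm)+O(\tau_n)=t+k_n(t)+O(\tau_n).$$
Since $\mathbb U_n(t_-)\le\mathbb U_n(t)\le\mathbb U_n(t_+)$, we conclude that $\mathbb U_n\sim k_n$. $\square$

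**Remark 3:** The statement of Lemma 3.1 is known. It follows from the sharper theorem of Komlós, Major and Tusnády (1975), together with path properties of the Kiefer process (Csörgő and Révész, 1981). The point of the proof above is that the weaker rate $\tau_n$, which is all that is needed here, can be reached by elementary means.

Its ingredients have precedents. Formula (11) is the Lévy–Ciesielski series with Brownian coefficients. Dyadic splitting is the basis of the Komlós–Major–Tusnády construction; see Krishnapur (2020) for an account through the Haar expansion. Skorokhod embeddings of the empirical distribution function were given by Brillinger (1969) and Kiefer (1972). Routing particles by instructions stored at the vertices is the trickle-down construction of Evans, Grübel and Wakolbinger (2012). We have not seen these ingredients combined in this way.

### 5.2 Proof of Lemma 3.2

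Whenever $\psi_n(t)-t=O(h_n)$, (5) gives $k_n(\psi_n(t))=k_n(t)+O(\tau_n)$, and hence
$$\phi_n(\psi_n(t))=\psi_n(t)+k_n(t)+O(\tau_n).\tag{17}$$

(a) Here $\psi_n(t)-t=\tilde k_n(t)+O(\tau_n)=O(h_n)$. Substitute this into (17).

(b) The map $\phi_n$ moves every point by $O(h_n)$, so the hypothesis forces $\psi_n(t)-t=O(h_n)$. Solving (17) for $\psi_n(t)$ gives $\psi_n\sim-k_n$. If $\phi_n$ is a distribution function with $\phi_n(0)=0$, then $\phi_n(\phi_n^{-1}(t))-t$ lies between zero and the largest jump of $\phi_n$. By $\phi_n\sim k_n$ and (5), this jump is $O(\tau_n)$.

(c) Apply (5) to $t$ and the nearer endpoint of $[0,1]$, where $k_n$ vanishes. Since $w(t)\ge h_n$, this yields $d=O(\tau_nw(t)/h_n)$. As $\tau_n/h_n\to0$, we have $|d|\le w(t)/2$ for large $n$. Multiplying the same estimate by $d=O(h_n)$ gives $d^2=O(\tau_nw(t))$. $\square$

### 5.3 Proof of Lemma 3.3

Lemma 3.1 gives $\mathbb U_n\sim u_n$ and $\mathbb V_n\sim v_n$. Almost surely the $V_i$ are distinct, so for $t<1$ exactly $\lfloor nt\rfloor$ of $V_1,\dots,V_{n-1}$ are at most $\mathbb D_n(t)$. The variable $V_n$ adds at most one to this count, and $\mathbb V_n(\mathbb D_n(1))=1$. Thus
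$$|\mathbb V_n(\mathbb D_n(t))-t|\le1/n,\qquad 0\le t\le 1.$$
Lemma 3.2(b) now gives $\mathbb D_n\sim-v_n$. Part (a) gives (6), and part (b) gives the assertion for the inverses. The same argument applies with tildes. $\square$

## 6 Appendix

We used the following standard facts; see, for example, Revuz and Yor (1999), Chapters II and III. Here $B$ is a standard Brownian motion.

**Theorem A:** For $T,x>0$, $\Pr\{\sup_{s\le T}|B(s)|>x\}\le2e^{-x^2/(2T)}$.

**Theorem B:** The time $\theta=\inf\{s:|B(s)|=1\}$ satisfies $\mathrm E\theta=1$ and $\mathrm Ee^{\mu\theta}=1/\cos\sqrt{2\mu}$ for $0\le\mu<\pi^2/8$. In particular, $\mathrm Ee^\theta<\infty$.

**Theorem C** [Doob's inequality]: If $(M_n)$ is a martingale and $\mu,x>0$, then $\Pr\{\max_{n\le\nu}M_n\ge x\}\le e^{-\mu x}\,\mathrm Ee^{\mu M_\nu}$.
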